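\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Pb}{\mathop{\mathbb{P}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathds{1}}

\title{CONDOR: training-conditional CONformal prediction\\ by Deletion Of Random conforming points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set is built from one training set, so its user needs coverage conditional on that training set. Full conformal prediction and the jackknife+ use all $n$ observations for both fitting and calibration, but they have no such guarantee for general learning algorithms. The assumption-free methods that do have it withhold $j$ observations from each fit and calibrate with precision $j^{-1/2}$, so that precision $n^{-1/2}$ costs a constant fraction of the data. In this work we show that the optimal trade-off is $j^{-1}+n^{-1/2}$. Our procedure, called CONDOR, repeatedly deletes a random training point among those that conform to the rest. After $O(\sqrt n)$ deletions, for every symmetric algorithm and every distribution, it satisfies the same Chernoff bound as split conformal prediction with $n$ fresh calibration points. The proof expresses the effect of the deletions as a likelihood ratio. A matching lower bound holds already for empirical risk minimization over a finite class. We also bound the size of the resulting sets, through the Kullback--Leibler divergence between the retained sample and an i.i.d.\ one.

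\medskip\noindent
\emph{Keywords:} Conformal prediction, Training-conditional coverage, PAC bounds, Leave-one-out, Likelihood ratio.
\end{abstract}

\section{Introduction}

Quantifying the uncertainty of a learned model is a basic task in machine learning. Conformal prediction \cite{vgs} turns an arbitrary learning algorithm into a set that contains the unseen label with a prescribed probability, whatever the data distribution. That probability is taken over the training set as well as the test point. A user, however, trains once and predicts many times, and needs the set obtained from the training data at hand to cover most test points. This PAC-style requirement is called \emph{training-conditional coverage} \cite{vovk12}.

Split conformal prediction meets the requirement. It fits a model on $n-j$ observations and calibrates it on the other $j$, with a precision of order $j^{-1/2}$ \cite{wilks,vovk12}. Cross-validation with folds of size $j$ achieves a similar precision at twice the nominal level \cite{bian}. With either guarantee, the precision $n^{-1/2}$ that one would have for a model known in advance requires $j$ to be proportional to $n$.

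Full conformal prediction and the jackknife+ \cite{jack} avoid this loss of data. But Bian and Barber \cite{bian} proved that, with constant probability over the training set, both can produce sets that cover almost nothing, and they asked what would restore the guarantee. The answers given so far \cite{liang,amann,pournaderi} assume that the algorithm is stable, a property that cannot be certified for a black box without much more data \cite{kim}.

This leaves open how much data must be withheld when nothing is assumed about the algorithm. We show that the answer is of order $\sqrt n$. The saving comes from choosing which points to withhold: we take only points that the predictor covers. If the miscoverage is $R$, a run of $j$ covered points has probability $(1-R)^j$, and this quantity responds to changes in $R$ of order $1/j$.

\subsection{Our Contributions}
Our results are the following.
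\begin{itemize}
\item We introduce CONDOR, a modification of full conformal prediction that deletes $j$ conforming points at the cost of $j$ extra fits. With $j=O(\sqrt{n\log(1/\delta)})$, its miscoverage exceeds the nominal level by $O(\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$, for every symmetric algorithm. The exponent in the bound is that of a fresh calibration set of size $n$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:root}). The same modification repairs the jackknife+ (Corollary~\ref{cor:jack}).
\item We determine the best calibration precision of procedures that rely on at most $j$ deletions, in the sense of Definition~\ref{def:reach}. It is $\log(1/\delta)/j+\sqrt{\log(1/\delta)/n}$, up to constants that depend only on the target level (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}).
\item We bound the divergence between the retained sample and an i.i.d.\ sample in terms of the overcoverage of the original method (Theorem~\ref{thm:kl}). The increase in the size of the sets is $O(j/n)$ under either of two conditions: I.~concentration of coverage and size (Ex.~\ref{ex:conc}), or II.~uniform stability (Ex.~\ref{ex:stable}). Neither condition is needed for coverage.
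\end{itemize}

Section~\ref{sec:setting} fixes the setting and recalls earlier bounds. Section~\ref{sec:condor} defines the procedure and relates it to i.i.d.\ sampling. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\subsection{Notation and conventions}
A sample is a finite multiset, so functions of a sample are symmetric and points are counted with multiplicity. We write $S+z$ and $S-z$ for the addition and removal of one copy of $z$, and $S\sim p^n$ for a sample of $n$ independent draws from $p$. All sets and maps are assumed jointly measurable, and logarithms are natural. The distribution function of the binomial law with parameters $(n,\alpha)$ is $F_{n,\alpha}$, and
\begin{equation}
\KL(Q\|P)=\E_Q\left[\log\frac{dQ}{dP}\right],\qquad
\kl(a\|\alpha)=a\log\frac a\alpha+(1-a)\log\frac{1-a}{1-\alpha}.
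\end{equation}
We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_Q[f]\le \KL(Q\|P)+\log\E_P\big[e^{f}\big].
\end{equation}

\section{Setting and Basics}\label{sec:setting}

\subsection{General Framework}
Examples $z=(x,y)$ are drawn from an unknown distribution $p$ on $\mathcal Z=\mathcal X\times\mathcal Y$. A prediction set is a subset $C\subseteq\mathcal Z$, which answers the input $x$ with $C(x)=\{y:(x,y)\in C\}$. Its miscoverage is
\begin{equation}
R_p(C)=\Pb_{z\sim p}(z\notin C).
\end{equation}
Given $\alpha,\delta\in(0,1)$ and $S\sim p^n$, the goal is a small set $\widehat C$ such that $\Pb(R_p(\widehat C)\ge\alpha)\le\delta$ for every $p$.

A \emph{rule} is a map $S\mapsto C_S$ from samples to prediction sets. A point $z$ of $S$ is \emph{conforming} if $z\in C_{S-z}$. The rule has \emph{budget} $k$, a nonnegative integer, if no sample has more than $k$ nonconforming points. By exchangeability, such a rule satisfies the marginal guarantee
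\begin{equation}\label{eq:marginal}
\E_{S\sim p^n}\big[R_p(C_S)\big]\le\frac{k}{n+1}.
\end{equation}

\subsection{Usual approaches to distribution-free prediction}
The learning algorithm enters through a real-valued \emph{score} $s(z;S)$, which measures how badly $z$ agrees with a model fitted on $S$. In regression one usually takes $s(z;S)=|y-\hat\mu_S(x)|$. We allow every score.

\subsubsection{Split Conformal Prediction}
A holdout set $H$ of size $j$ is drawn at random from $S$. At rank $k'$, the output consists of the points $z$ for which $s(z;S-H)$ is at most the $k'$-th largest of the scores $s(z';S-H)$, $z'\in H$.

\subsubsection{Full Conformal Prediction}
Here the candidate point takes part in the fit. At rank $k$, the rule is
\begin{equation}\label{eq:full}
C^{k}_S=\Big\{z:\ \#\{z'\in S:\ s(z';S+z)\ge s(z;S+z)\}\ge k\Big\}.
\end{equation}
A point of $S$ is conforming exactly when at least $k$ other points have a score $s(\cdot;S)$ as large as its own. Among any $k+1$ points, the one with the least score is therefore conforming, and the rule has budget $k$.

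\subsubsection{Jackknife+ and Cross-Validation}
These methods \cite{jack,cross} do not refit at the test point. The leave-one-out rule is
\begin{equation}\label{eq:jack}
J^{k}_S=\Big\{z:\ \#\{z'\in S:\ s(z';S-z')\ge s(z;S-z')\}\ge k\Big\}.
\end{equation}
For the absolute residual, $J^k_S(x)$ is contained in the jackknife+ interval of level $k/(n+1)$. Removing the whole fold of $z'$, and not only $z'$, leads to CV+.

\subsection{Some known training-conditional bounds}
We recall three results for comparison. Our proofs do not depend on them.

\begin{theorem}[\cite{wilks,vovk12}]\label{thm:split}
For $1\le k'\le j\alpha$, split conformal prediction satisfies
\begin{equation}\label{eq:split}
\Pb\big(R_p(\widehat C)\ge\alpha\big)\le F_{j,\alpha}(k'-1)\le e^{-j\,\kl(k'/j\|\alpha)}.
\end{equation}
\end{theorem}
The first inequality is an equality for continuous scores. The nominal level $k'/j$ must thus be set below $\alpha$ by a margin of order $\sqrt{\log(1/\delta)/j}$.

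\begin{theorem}[\cite{bian}]\label{thm:bian}
Consider regression at nominal level $\alpha_0$, with a nonatomic input distribution. For full conformal prediction, and also for the jackknife+, there is a symmetric algorithm whose miscoverage is $1-o(1)$ with probability at least $\alpha_0-o(1)$. For CV+ with $K$ folds of size $j$, the miscoverage is at most $2\alpha_0+\sqrt{2\log(K/\delta)/j}$ with probability at least $1-\delta$.
\end{theorem}
So nothing better than Markov's inequality follows from \eqref{eq:marginal}, and the bound for cross-validation has the same $j^{-1/2}$ scaling as splitting.

\begin{theorem}[{\cite[Theo.~2.1]{aden}}]\label{thm:aden}
Suppose that a symmetric predictor has total leave-one-out loss at most $k$ on every realizable sample, for a loss in $[0,1]$. Under any realizable distribution, with probability at least $1-\delta$, the predictors trained on the prefixes of lengths $n/4,\dots,n-1$ have average risk at most $c\,(k+\log(2/\delta))/n$, where $c$ is a universal constant.
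\end{theorem}
This is the closest technique to ours, and we borrow from it the idea of averaging over nested subsamples. It does not solve the present problem, since it withholds a constant fraction of the data and multiplies the level $k/n$ by a constant larger than one.

\section{CONDOR Analysis}\label{sec:condor}

In all the methods above, the withheld points are chosen independently of the data. They act as a test set, whose error frequency fluctuates on the scale $j^{-1/2}$. We choose them so that this frequency is zero, and we account exactly for the bias that the choice creates.

\subsection{Definitions}
Fix a rule with budget $k$ and an integer $1\le j\le n-k$. Let $m=n-j$.

\begin{definition}[CONDOR]
Set $S_n=S$. For $t=n,n-1,\dots,m+1$, choose a conforming point of $S_t$ uniformly at random and delete it to obtain $S_{t-1}$. The \emph{union} predictor is
\begin{equation}
\widehat C=\bigcup_{t=m}^{n-1}C_{S_t}.
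\end{equation}
The \emph{mixture} predictor answers each test input $x$ with $C_{S_t}(x)$, where $t$ is drawn afresh, uniformly from $\{m,\dots,n-1\}$.
\end{definition}

Every step is possible, because $S_t$ has at least $t-k\ge1$ conforming points. The miscoverage of the mixture is
\begin{equation}
\overline R=\frac1j\sum_{t=m}^{n-1}R_p(C_{S_t}),
\end{equation}
and $R_p(\widehat C)\le\overline R$. Unless otherwise indicated, probabilities refer to $S\sim p^n$ and to the deletions.

\begin{remark}
For the rule \eqref{eq:full}, one fit on $S_t$ identifies all its conforming points. The deletions then cost $j$ fits, performed once, and the mixture has the same cost per test point as full conformal prediction.
\end{remark}

\subsection{Relation between the retained sample and an i.i.d.\ sample}
Let $q(\cdot|C)$ be the data distribution conditioned on being covered by $C$. When $R_p(C)<1$,
\begin{equation}\label{eq:ratio}
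\frac{dq(\cdot|C)}{dp}(z)=\frac{\ind\{z\in C\}}{1-R_p(C)}.
\end{equation}
Vera, Rey Vega and Piantanida \cite{pacman} use this ratio, with a stochastic classifier in place of $C$, to write a generalization gap as a log-likelihood ratio and bound it by the Chernoff method. We need a sequential version in which $C$ changes with every point. Each deleted point is covered by the set built from the remaining ones, so every numerator equals one and only the unknown coverages are left.

\begin{lemma}\label{lem:ratio}
Almost surely, $R_p(C_{S_u})<1$ for all $m\le u<n$. For every $m\le t<n$ and every function $\phi\ge0$ on samples of size $t$,
\begin{equation}\label{eq:key}
\E\left[\phi(S_t)\prod_{u=t}^{n-1}\frac{1-\frac{k}{u+1}}{1-R_p(C_{S_u})}\right]\le\E_{S'\sim p^t}\big[\phi(S')\big].
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:ratio}. Its backward counting is the one behind the online validity of conformal prediction \cite{vovk02}. Restricting attention to withheld points that are all predicted correctly is also the device behind the bounds for stable compression schemes \cite{bhmz,hk}. There the deletions do not change the predictor, and they occur only in the analysis. Here they may change it arbitrarily, and they are part of the procedure.

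\section{CONDOR Bounds: Main Results}\label{sec:main}

We first derive coverage from Lemma~\ref{lem:ratio}. We then show that the number of deletions is of optimal order, and finally we study the size of the sets.

\subsection{Coverage for arbitrary algorithms}

\begin{theorem}\label{thm:main}
For every rule with budget $k$, every $p$, every $1\le j\le n-k$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:moment}
\E\big[(1-\overline R)^{-j}\big]\le\binom nk\Big/\binom mk,
\qquad
\Pb\big(\overline R\ge\alpha\big)\le\prod_{t=m+1}^{n}\frac{1-\alpha}{1-k/t}.
\end{equation}
In particular, if $1\le k<n\alpha$ and $j=n-\lfloor k/\alpha\rfloor$, then
\begin{equation}\label{eq:chernoff}
\Pb\big(R_p(\widehat C)\ge\alpha\big)\le\Pb\big(\overline R\ge\alpha\big)\le e^{-n\,\kl(k/n\|\alpha)}.
\end{equation}
\end{theorem}

\begin{proof}
By the arithmetic--geometric mean inequality, $\prod_{u=m}^{n-1}(1-R_p(C_{S_u}))\le(1-\overline R)^j$. Lemma~\ref{lem:ratio} with $t=m$ and $\phi=1$ then gives
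\[
\E\big[(1-\overline R)^{-j}\big]\le\prod_{t=m+1}^n\frac{1}{1-k/t}=\binom nk\Big/\binom mk .
\]
Markov's inequality gives the second part of \eqref{eq:moment}.

Now let $m=\lfloor k/\alpha\rfloor$, so that $k\le m\le n-1$. The function $g(t)=t\,\kl(k/t\|\alpha)$ vanishes at $t=k/\alpha$. Its derivative
\[
g'(t)=\log\frac{1-k/t}{1-\alpha}
\]
is nonnegative and increasing on $[k/\alpha,\infty)$. For each integer $t\ge m+1$, the value $g'(t)$ is therefore at least the integral of $g'$ over $[t-1,t]\cap[k/\alpha,\infty)$. Hence $\sum_{t=m+1}^ng'(t)\ge g(n)$, and \eqref{eq:chernoff} follows from \eqref{eq:moment}.
\end{proof}

Inequality \eqref{eq:chernoff} is the Chernoff bound in \eqref{eq:split}, with the holdout size replaced by the full sample size. The number of deletions that it requires is small.

\begin{corollary}\label{cor:root}
Let $\alpha\le1/2$, and suppose that $k=\big\lfloor n\alpha-\sqrt{2n\alpha(1-\alpha)\log(1/\delta)}\big\rfloor\ge1$. For every score and every $p$, CONDOR applied to \eqref{eq:full} with
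\begin{equation}
j=n-\lfloor k/\alpha\rfloor\le\sqrt{\frac{2n(1-\alpha)\log(1/\delta)}{\alpha}}+\frac1\alpha+1
\end{equation}
deletions satisfies $R_p(\widehat C)\le\overline R<\alpha$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The function $a\mapsto\kl(a\|\alpha)$ and its derivative vanish at $\alpha$. Its second derivative is at least $1/(\alpha(1-\alpha))$ on $(0,\alpha]$. Thus $n\,\kl(k/n\|\alpha)\ge(n\alpha-k)^2/(2n\alpha(1-\alpha))\ge\log(1/\delta)$. Finally, $j\le(n\alpha-k)/\alpha+1$.
\end{proof}

For instance, take $n=10^6$, $\alpha=0.1$ and $\delta=0.05$. Then CONDOR deletes $7350$ points and works at the nominal level $0.0993$. The same calculation for a holdout set of $7350$ points gives the nominal level $0.0914$, a margin more than eleven times as large.

\begin{remark}\label{rem:beta}
The moment bound in \eqref{eq:moment} cannot be improved. Suppose that the score does not depend on the sample and has a continuous law. The $k$ top-scoring points are never deleted, so every $C^k_{S_t}$ equals $C^k_S$. Then $\overline R$ has the law $\mathrm{Beta}(k,n-k+1)$, for which the bound is an equality. As measured by this moment, an arbitrary learned score is no worse than one fixed in advance.
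\end{remark}

The theorem also applies to the second method of Theorem~\ref{thm:bian}.

\begin{corollary}\label{cor:jack}
Let $k\ge1$ and suppose that $\alpha=2k/n+\sqrt{\log(1/\delta)/(2n)}<1$. For every score and every $p$, CONDOR applied to \eqref{eq:jack} with $j=n-\lfloor 2k/\alpha\rfloor\le\alpha^{-1}\sqrt{n\log(1/\delta)/2}+1$ deletions satisfies
\begin{equation}
\Pb\left(\overline R<\frac{2k}{n}+\sqrt{\frac{\log(1/\delta)}{2n}}\right)\ge1-\delta .
\end{equation}
\end{corollary}

\begin{proof}
We use the tournament argument of \cite{jack}. In a sample $U=\{z_1,\dots,z_t\}$, say that $b$ beats $a\ne b$ if $s(z_b;U-z_a-z_b)\ge s(z_a;U-z_a-z_b)$. In each pair, at least one index beats the other. A nonconforming index is beaten at most $k-1$ times. If there are $r$ such indices, then $\binom r2\le r(k-1)$, so the rule has budget $2k$. Apply \eqref{eq:chernoff} with this budget, and Pinsker's inequality $\kl(a\|\alpha)\ge2(\alpha-a)^2$.
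\end{proof}

Compared with the bound for CV+ in Theorem~\ref{thm:bian}, the fold size in the deviation term has been replaced by $n$.

\subsection{The optimal number of deletions}

A lower bound needs some efficiency requirement, since the set $\mathcal Z$ always covers. We use a weak one: if deleting $j$ points has no effect at all on the fitted model, the procedure should do as well as ordinary conformal calibration of that model.

\begin{definition}\label{def:reach}
A score is \emph{$j$-settled} at $S$ if $s(\cdot;U)=s(\cdot;S)$ for every $U$ obtained from $S$ by deleting at most $j$ points and adding at most one. Consider a possibly randomized procedure that maps a score and a sample of size $n$ to a set $\widehat C$. It has \emph{reach $j$ at rank $k$} if, whenever the score is $j$-settled at $S$, its output satisfies $\widehat C\subseteq C^k_S$ with probability at least $1/2$.
\end{definition}

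The rules \eqref{eq:full} and \eqref{eq:jack} have reach $0$ and $1$, and the version of \eqref{eq:jack} with folds of size $j$ has reach $j$. Split conformal prediction at rank $k'$ has reach $j$ at rank $k$, provided that with probability at least $1/2$ it holds out fewer than $k'$ of the $k-1$ top-scoring points. CONDOR applied to \eqref{eq:full} has reach $j$ at rank $k$. Indeed, for a settled score the deletions can only lower the count in \eqref{eq:full}, so $C^k_{S_t}\subseteq C^k_S$ for every $t$.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n$, $j\ge0$ and $\alpha\in(0,1)$. There is a binary classification problem, whose score is the $0$--$1$ loss of an empirical risk minimizer over a finite class, on which every procedure with reach $j$ at rank $k$ satisfies
\begin{equation}\label{eq:lower}
\Pb\big(R_p(\widehat C)\ge\alpha\big)\ge\frac{F_{n,\alpha}(k-1)}{2e\,F_{n,\alpha}(k+j)} .
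\end{equation}
\end{theorem}

\begin{proof}
Let $\theta=F_{n,\alpha}(k+j)$ and $N=\lfloor1/\theta\rfloor$. Take $y$ uniform on $\{0,1\}$, and let each coordinate of $x\in\{0,1\}^N$ differ from $y$ independently with probability $\alpha$. The classifiers are the $N$ coordinates. Let $\hat l(U)$ be the first coordinate with the fewest errors on $U$, and put $s(z;U)=\ind\{x_{\hat l(U)}\ne y\}$.

The error counts on $S$ are independent binomial variables. Let $\mathcal E$ be the event that one count is at most $k-1$ and all the others are at least $k+j+1$. Then
\[
\Pb(\mathcal E)=N\,F_{n,\alpha}(k-1)\,(1-\theta)^{N-1}.
\]
We have $\frac1{N+1}<\theta\le\frac1N$, and $u(1-u)^{N-1}$ is increasing on $[0,1/N]$. Therefore
\[
N\theta(1-\theta)^{N-1}\ge\Big(\frac N{N+1}\Big)^N\ge\frac1e,
\]
so that $\Pb(\mathcal E)\ge F_{n,\alpha}(k-1)/(e\theta)$.

Suppose that $\mathcal E$ occurs. After at most $j$ deletions and one addition, the best coordinate has at most $k$ errors and every other has at least $k+1$. The score is thus $j$-settled. Fewer than $k$ points of $S$ have score one, so $C^k_S$ excludes every point on which the best coordinate errs. Hence $R_p(C^k_S)\ge\alpha$. With conditional probability at least $1/2$, the output is contained in $C^k_S$.
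\end{proof}

We can now state the trade-off. Call $k\in\{0,\dots,n\}$ \emph{feasible} if some procedure with reach $j$ at rank $k$ satisfies $\Pb(R_p(\widehat C)\ge\alpha)\le\delta$ for all example spaces, scores and distributions. Let $\Delta_\alpha(n,j,\delta)$ be the least margin $\alpha-k/n$ over feasible $k$.

\begin{corollary}\label{cor:rate}
For every $\alpha\in(0,1)$ there are $c,n_0,\delta_0>0$ such that, for all $n\ge n_0$, $1\le j\le n$ and $\delta\le\delta_0$,
\begin{equation}
c\min\{1,\psi\}\le\Delta_\alpha(n,j,\delta)\le\min\{\alpha,3\psi\},
\qquad
\psi=\frac{\log(1/\delta)}{j}+\sqrt{\frac{\log(1/\delta)}{n}} .
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:rate}, where the upper bound is attained by CONDOR. Thus a reach of order $\sqrt{n\log(1/\delta)}$ is necessary and sufficient to calibrate as precisely as if the model were known. For smaller $j$, the optimal margin is the square of the margin of data splitting. Being settled is a form of the distance to instability used in differential privacy \cite{ts}, and the term $\log(1/\delta)/j$ has a counterpart in the generalization bounds for private algorithms \cite{dwork}. CONDOR attains it without privacy and without computing that distance.

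\subsection{About the size of the prediction sets}

The mixture returns ordinary conformal sets, built from slightly fewer points. These points are not an i.i.d.\ sample, so the sets might be unusually large. Lemma~\ref{lem:ratio} also controls this effect.

\begin{theorem}\label{thm:kl}
Let $Q_t$ be the law of $S_t$. For every rule with budget $k$ and every $p$,
\begin{equation}\label{eq:kl}
\max_{m\le t<n}\KL(Q_t\|p^t)\le\Lambda,
\qquad\text{where}\qquad
\Lambda=\max_{m\le t<n}\log\E_{S'\sim p^t}\left[\left(\frac{1-R_p(C_{S'})}{1-\frac k{t+1}}\right)^{2j}\right].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:kl}. The quantity $\Lambda$ refers to the original rule under i.i.d.\ sampling. It is large only if that rule sometimes covers appreciably more than its nominal level. In the two examples below, $\alpha$ is fixed, $\delta\le1/2$, and $k$ and $j$ are as in Corollary~\ref{cor:root}. Thus $j/n=O(\sqrt{\log(1/\delta)/n})$.

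\begin{example}[Concentrated coverage and size]\label{ex:conc}
Let $W(C)\ge0$ be any measure of size, such as the mean length of $C(x)$, and let $w_t=\E_{S'\sim p^t}[W(C_{S'})]$. Assume that, for $m\le t<n$ and $\lambda\ge0$,
\begin{equation}
\log\E_{S'\sim p^t}\Big[e^{\lambda\left(\frac k{t+1}-R_p(C_{S'})\right)}\Big]\le\frac{\lambda^2\nu^2}{2n},
\qquad
\log\E_{S'\sim p^t}\Big[e^{\lambda\left(W(C_{S'})-w_t\right)}\Big]\le\frac{\lambda^2\sigma^2}{2n}.
\end{equation}
These conditions do not ask the sets built from neighbouring samples to be close. Put $a=k/(t+1)\le\alpha$. Since $\frac{1-R}{1-a}\le\exp\big(\frac{a-R}{1-a}\big)$, the first condition gives $\Lambda\le2j^2\nu^2/(n(1-\alpha)^2)$. By \eqref{eq:dv}, the second condition and Theorem~\ref{thm:kl},
\begin{equation}
\E\big[W(C_{S_t})\big]\le w_t+\inf_{\lambda>0}\left(\frac\Lambda\lambda+\frac{\lambda\sigma^2}{2n}\right)\le w_t+\frac{2\sigma\nu}{1-\alpha}\cdot\frac jn .
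\end{equation}
The expected size of the mixture is therefore at most the average of $w_m,\dots,w_{n-1}$, plus $O(j/n)$.
\end{example}

\begin{example}[Uniformly stable scores]\label{ex:stable}
Assume that $|s(z';U+z)-s(z';U)|\le\beta$ for all $z,z'$ and all $U$ of size at least $m$. Many regularized algorithms have $\beta=O(1/m)$ \cite{be}. Let $\rho$ be the $k$-th largest of the scores $s(z';S)$, $z'\in S$. For $m\le t<n$, the functions $s(\cdot;S_t+z)$ and $s(\cdot;S)$ differ by at most $(j+1)\beta$. It follows from \eqref{eq:full} that
\begin{equation}
\widehat C\subseteq\{z:\ s(z;S)\le\rho+2(j+1)\beta\},
\qquad
C^k_S\supseteq\{z:\ s(z;S)\le\rho-2\beta\}.
\end{equation}
For the absolute residual, the length of $\widehat C(x)$ exceeds that of $C^k_S(x)$ by at most $4(j+2)\beta$. This holds for every sample, every sequence of deletions and every $x$. The procedure does not need to know $\beta$, and its coverage survives if the assumption is false.
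\end{example}

\section{Conclusion}\label{sec:conclusion}

We determined how much data a distribution-free predictor has to withhold in order to obtain training-conditional coverage for arbitrary algorithms. Deleting conforming points makes the product of the inverse coverages a likelihood ratio. From this, Theorem~\ref{thm:main} obtains the exponent of a fresh calibration set of size $n$ after $O(\sqrt{n\log(1/\delta)})$ deletions, and Corollary~\ref{cor:rate} shows that the resulting precision has the optimal order for every number of deletions. The coverage bounds need no assumption on the score, whereas the size bounds of Examples~\ref{ex:conc} and~\ref{ex:stable} do. We have not determined the best dependence on $\alpha$ in Corollary~\ref{cor:rate}, nor whether an equally simple procedure attains the exact binomial tail in place of its Chernoff bound.

\appendix
\section{Appendix}

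\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

Write $S=\{z_1,\dots,z_n\}$ with independent $z_i\sim p$, and let $T_u=\{z_1,\dots,z_u\}$. Fix distinct indices $i_n,\dots,i_{t+1}$. For $t\le u<n$, let $U_u$ be the sample left after removing the points with indices $i_n,\dots,i_{u+1}$.

A sample of size $u+1$ has at least $u+1-k$ conforming points. Given the data, the probability that the procedure begins by deleting these indices, in this order, is therefore at most
\[
\prod_{u=t}^{n-1}\frac{\ind\{z_{i_{u+1}}\in C_{U_u}\}}{u+1-k}.
\]
Let $\Phi\ge0$ be a function of samples of sizes $t,\dots,n-1$. Multiply the last display by $\Phi(U_t,\dots,U_{n-1})$ and take expectations. By exchangeability, each of the $n!/t!$ index sequences gives the same value as the sequence $i_u=u$. Summing over the sequences, we get
\begin{equation}\label{eq:dom}
\E\big[\Phi(S_t,\dots,S_{n-1})\big]\le
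\E\left[\Phi(T_t,\dots,T_{n-1})\prod_{u=t}^{n-1}\frac{\ind\{z_{u+1}\in C_{T_u}\}}{1-\frac k{u+1}}\right].
\end{equation}

Since $z_{u+1}$ is independent of $T_u$, the event $\{R_p(C_{T_u})=1,\ z_{u+1}\in C_{T_u}\}$ has probability zero. Take $t=m$, and let $\Phi$ be the indicator that one of the sets has miscoverage one. The right-hand side of \eqref{eq:dom} vanishes, which proves the first claim.

Now let $\Phi$ be the integrand on the left of \eqref{eq:key}, set to zero when a denominator vanishes. With the same convention, the right-hand side of \eqref{eq:dom} becomes
\[
\E\left[\phi(T_t)\prod_{u=t}^{n-1}\frac{\ind\{z_{u+1}\in C_{T_u}\}}{1-R_p(C_{T_u})}\right].
\]
By \eqref{eq:ratio}, the factor with index $u$ has conditional mean at most one given $z_1,\dots,z_u$. Integrating out $z_n,z_{n-1},\dots,z_{t+1}$ in turn bounds the expression by $\E[\phi(T_t)]$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

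Write $L=\log(1/\delta)$, $A=2/\alpha+2/(1-\alpha)$ and $B=2e^A$. We take $n_0=16/\alpha^2$ and $\delta_0=e^{-24B}$, so that $L\ge24B\ge4$.

\emph{Upper bound.} The rank $k=0$ is feasible, because $C^0_S=\mathcal Z$. Hence $\Delta_\alpha\le\alpha$, and we may assume that $\epsilon=2\psi<\alpha$. Let $k=\lfloor n(\alpha-\epsilon)\rfloor$ and $j'=\min\{j,\lceil n\epsilon/2\rceil\}$. Every integer $t\ge n-j'+1$ exceeds $n(1-\epsilon/2)$, so
\[
\frac kt\le\frac{\alpha-\epsilon}{1-\epsilon/2}\le\alpha-\frac\epsilon2,
\qquad
\frac{1-\alpha}{1-k/t}\le1-\frac{\epsilon/2}{1-\alpha+\epsilon/2}\le e^{-\epsilon/2}.
\]
In particular $j'\le n-k$. CONDOR with $j'$ deletions has reach $j$ at rank $k$, and by \eqref{eq:moment} it fails with probability at most $e^{-j'\epsilon/2}$. This is at most $\delta$, since $j\epsilon/2\ge L$ and $n\epsilon^2/4\ge L$. The margin is at most $\epsilon+1/n\le3\psi$.

\emph{Lower bound.} Let $k$ be feasible. If $k/n\le3\alpha/4$, the margin is at least $\alpha/4$. Otherwise $k\ge1$, and
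\[
\gamma=\max\{\alpha-k/n,\,0\}+n^{-1/2}\le\alpha/2 .
\]
Write $F=F_{n,\alpha}$ and $b(i)=F(i)-F(i-1)$. If $k-\sqrt n\le i\le n$, then $i/n\ge\alpha-\gamma>0$, and
\[
\frac{b(i)}{b(i-1)}=\frac{(n-i+1)\alpha}{i(1-\alpha)}
\le\frac{1-\alpha+2\gamma}{1-\alpha}\cdot\frac{\alpha}{\alpha-\gamma}\le e^{A\gamma}.
\]
Let $r=\lfloor1/\gamma\rfloor$, so that $1/(2\gamma)\le r\le\sqrt n$. For $k\le i\le n$ and $1\le l\le r$, the last display gives $b(i)\le e^Ab(i-l)$. Averaging over $l$ gives $b(i)\le B\gamma F(i-1)$. Consequently
\[
F(i)\le e^{B\gamma}F(i-1)\qquad\text{for all } i\ge k,
\]
the case $i>n$ being trivial.

Let $j_0=\lceil n\gamma\rceil$. Then $k+j_0\ge n\alpha+\sqrt n$, so $F(k+j_0)\ge3/4$ by Chebyshev's inequality. Since $j\ge1$ and $n\gamma\ge1$,
\[
F(k+j)\le\tfrac43F\big(k+\min\{j,j_0\}\big)\le\tfrac43F(k-1)\exp\big(B\gamma\min\{2j,3n\gamma\}\big).
\]
Theorem~\ref{thm:lower} now yields $L\le\log(8e/3)+B\gamma\min\{2j,3n\gamma\}$. As $\log(8e/3)<2\le L/2$, we obtain
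\[
\gamma\ge\max\left\{\frac{L}{4Bj},\ \sqrt{\frac{L}{6Bn}}\right\}\ge\frac{\psi}{8B}.
\]
Because $L\ge24B$, this also shows that $\gamma\ge2n^{-1/2}$. Hence $\alpha-k/n=\gamma-n^{-1/2}\ge\gamma/2\ge\psi/(16B)$. The claim holds with $c=\min\{\alpha/4,1/(16B)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

For a sample $U$ of size $u$, put
\[
\xi_u(U)=\log\frac{1-R_p(C_U)}{1-\frac k{u+1}},
\]
which is bounded above. The denominators in \eqref{eq:key} are at most one. Applying \eqref{eq:key} to indicator functions therefore shows that $Q_t$ has a density $f_t\le\binom nk/\binom tk$ with respect to $p^t$. In particular, $K=\max_{m\le t<n}\KL(Q_t\|p^t)$ is finite.

Take $\phi=f_t$ in \eqref{eq:key}. Then
\[
\E\left[\exp\Big(\log f_t(S_t)-\sum_{u=t}^{n-1}\xi_u(S_u)\Big)\right]\le1,
\]
and Jensen's inequality gives
\begin{equation}\label{eq:over}
\KL(Q_t\|p^t)\le\sum_{u=t}^{n-1}\E\big[\xi_u(S_u)\big].
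\end{equation}
On the other hand, \eqref{eq:dv} with $f=2j\xi_u$ gives $\E[\xi_u(S_u)]\le(K+\Lambda)/(2j)$. Here $\Lambda\ge0$, by \eqref{eq:marginal} and Jensen's inequality. The sum in \eqref{eq:over} has at most $j$ terms, so $K\le(K+\Lambda)/2$. This is \eqref{eq:kl}. \qed

\end{document}
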